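\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TR}{\mathrm{TR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}

\title{Gap-Dependent Minimax Regret for\\ Contextual Bandits with Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of contextual bandits with knapsacks in terms of the horizon $T$ and the extreme-point gap $\Delta$ of the fluid linear program. The numbers of customer types and products are bounded, consumption is known, and regret is measured against the optimal policy that knows the rewards. Xu (2026) states a bound that is polylogarithmic in $T$ and polynomial in $1/\Delta$, assuming unique and positive dual prices. We show that no policy satisfies that bound. Up to logarithmic factors, the minimax regret is $T^{1/4}/\sqrt\Delta$ when the fluid optimum is unique. It is the same under Xu's assumption if no type has arrival probability below $\Delta$. With neither condition it rises to $(T/\Delta)^{1/3}$. When the fluid optimum may be tied, a policy that keeps the usual $\sqrt T$ worst-case guarantee gains nothing from the gap. The lower bounds use a single customer type. The upper bounds do not depend on the number of resources, the consumption matrix or the capacities.
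\end{abstract}

\section{Introduction}

A platform that sells limited capacity to randomly arriving customers often plans with a fluid linear program (LP), which replaces demand by its mean. Over $T$ periods, actual demand misses that mean by about $\sqrt T$. The platform then turns to options that the plan never uses, such as upgrades when capacity is left over and economy versions when it runs short. If rewards are unknown, the values of these options must be learned too. This paper measures the cost of doing so.

\citet{Xu} models the platform's problem as a contextual bandit with knapsacks (CBwK) that has $I$ customer types, $J$ products, $K$ resources and known consumption. The central parameter is the gap $\Delta$ between the optimal value of the LP and its best suboptimal extreme point. Assuming a unique dual solution with positive resource prices (Assumption~\ref{ass} below), Theorem~1 of that paper states that an upper-confidence-bound policy with re-solving has regret at most
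\begin{equation}\label{eq:xu}
1+I+\frac{K^3C^2C_\mu^2}{\Delta^2}(1+\ln T)+\frac{252IJ^2}{\Delta}\ln^3T .
\end{equation}
Here $C$ is the largest consumption and $C_\mu$ is a reward-to-consumption ratio. Relaxing the assumption is left as an open problem.

We find the best possible bounds in $T$ and $\Delta$, up to logarithmic factors. There are three results.

First, the bound \eqref{eq:xu} fails for every policy. With one type, one resource and three products, regret of order $T^{1/4}/\sqrt\Delta$ is unavoidable, although Assumption~\ref{ass} holds and the primal optimum is unique. This rate is attainable whenever the primal optimum is unique. It is also attainable under Assumption~\ref{ass} with tied optima, if every arrival probability is at least $\Delta$.

Second, dropping these conditions has a polynomial price: the minimax regret becomes $(T/\Delta)^{1/3}$. The right choice between two tied products can depend on the reward of a third product that the plan does not use. That choice has to be made before the platform knows whether trying the third product is free.

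Third, ties rule out adaptation to the gap. A policy with worst-case regret $\tilde O(\sqrt T)$ has regret $\tilde\Omega(\sqrt T)$ on an instance that satisfies Assumption~\ref{ass} and has gap at least $1/8$. For unique optima, in contrast, one policy attains both $T^{1/4}/\sqrt\Delta$ and the worst-case rate without knowing $\Delta$.

Table~\ref{tab} compares these rates with earlier ones. As usual for minimax bounds, our hard instances depend on $T$. They do not contradict logarithmic bounds whose constants depend on finer features of a fixed instance.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{lll}
\toprule
\textbf{Reference}&\textbf{Conditions}&\textbf{Total regret}\\
\midrule
\citet{AD}&Capacities proportional to $T$&$\tilde O(\sqrt T)$\\
\citet{Wu}&One resource, budget away from degeneracy&$O(\ln T)$, fixed instance\\
\citet{VBG}&One resource, all reward ratios separated&$O(\ln T)$, fixed instance\\
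\citet{Xu}&Gap $\Delta$, Assumption~\ref{ass}&\eqref{eq:xu}, as stated there\\
\midrule
Theorems~\ref{thm:commit}, \ref{thm:lb1}&Gap $\Delta$, unique optimum&$\tilde\Theta(T^{1/4}/\sqrt\Delta)$\\
Theorems~\ref{thm:commit}, \ref{thm:lb1}&Gap $\Delta$, Assumption~\ref{ass}, arrival probabilities $\ge\Delta$&$\tilde\Theta(T^{1/4}/\sqrt\Delta)$\\
Theorems~\ref{thm:plug}, \ref{thm:lb2}&Gap $\Delta$ only&$\tilde\Theta((T/\Delta)^{1/3})$\\
Theorems~\ref{thm:commit}, \ref{thm:lb3}&Gap $\Delta$, ties allowed, policy $\tilde O(\sqrt T)$ on all instances&$\tilde\Theta(\sqrt T)$\\
\bottomrule
\end{tabular}
\caption{Regret bounds for CBwK. The last four rows are minimax rates for $T^{-1/2}\le\Delta\le1/32$, over instances with at most $I$ types and $J$ products, where $I\ge1$ and $J\ge7$ are fixed.}
\label{tab}
\end{table}

\section{Literature Review}

\subsection{Bandits and Partial Feedback}
Our learning routine is phased elimination with an optimal design \citep[Chapter~22]{LS}. \citet{BLS} used balanced elimination of this kind for CBwK. Our first lower bound embeds the $\sqrt{Jn}$ argument of \citet{ACFS} for $n$ pulls of $J$ arms. The second uses the tradeoff behind the $n^{2/3}$ rate in partial monitoring, where informative actions are costly \citep{Bartok}. For constant $\Delta$, our rates are the partial-monitoring rates $n^{1/2}$, $n^{2/3}$ and $n$ evaluated at $n=\sqrt T$, although every action here reveals its own reward.

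\subsection{Bandits with Knapsacks beyond the Worst Case}
Worst-case bounds of order $\sqrt T$ are due to \citet{BKS}, \citet{BLS} and \citet{AD}. Without contexts, \citet{FJ} obtain logarithmic bounds in terms of the gap between LP bases, in particular for deterministic consumption. In their model an action is available in every period. \citet{SS} and \citet{LSY} give further logarithmic bounds, and the former also give $\sqrt T$ lower bounds when their conditions fail.

With random contexts and one resource, \citet{Wu} obtain $O(\ln T)$ regret away from degenerate budgets. \citet{VBG} remove the condition on the budget, with a constant that depends on the separation of all reward-to-size ratios. \citet{Chen} prove bounds in terms of a stability radius of the LP. They also show that a unique degenerate optimum puts the fluid value $\Omega(\sqrt T)$ above the optimal policy. For soft constraints, \citet{BY} obtains logarithmic regret with a gap that also measures how close infeasible bases are to feasibility. None of these parameters is the extreme-point gap. Our lower bounds hold against the optimal policy itself, so they do not come from a loose benchmark.

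\subsection{Re-Solving with Known Rewards}
With known rewards, re-solving gives bounded regret under nondegeneracy \citep{JK}. Suitable policies do so without it \citep{BW,VB,LZ}. Closest to our first algorithm is the single late re-solve of \citet{RW}. As \citet{BW} point out, it gives regret $O(T^{1/4})$ on a fixed instance. We borrow this schedule, and the idea of keeping early decisions consistent with a hindsight optimum. What we add is that $\Delta$ controls how long this can be done, even with ties, and that under learning the exponent $1/4$ cannot be improved.

\subsection{Paper Organization}
The model is in \S\ref{sec:model} and the algorithms are in \S\ref{sec:policy}. We compare hindsight and fluid solutions in \S\ref{sec:dev} and prove the upper bounds in \S\ref{sec:regret}. The lower bounds in \S\ref{sec:lower} can be read directly after \S\ref{sec:model}. We conclude in \S\ref{sec:con}. Lemmas are proved in the appendix.

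\section{Model}\label{sec:model}

We use the model of \citet{Xu}. In each of $T$ periods, independently, a customer of type $i\in\{1,\dots,I\}$ arrives with probability $\lambda_i>0$, and nobody arrives with probability $1-\sum_i\lambda_i$. The customer is either rejected or given a product $j\in\{1,\dots,J\}$, which consumes $a_j\in\mathbb R_+^K$. Total consumption may never exceed the capacity $B=Tb$.

We call a pair $(i,j)$ an \emph{arm}. Using it yields an observed reward equal to $r_{ij}=U_i^\top Y_j$ plus independent zero-mean noise in $[-1,1]$. The features $Y_j\in\mathbb R^J$ are linearly independent, and $\|Y_j\|,\|U_i\|\le1$. A policy knows everything except the vectors $U_i$. Of this reward structure, our upper bounds use only $|r_{ij}|\le1$.

\subsection{Summary of notation}
\begin{itemize}
\item $d=IJ$ is the number of arms and $L=\ln(4dT)$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute from here on.
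\item For $x\in\mathbb R_+^d$, $a(x)=\sum_{ij}x_{ij}a_j$ is the consumption, $m_i(x)=\sum_jx_{ij}$ is the demand served, and $s_i(x)=\lambda_i-m_i(x)$ is the demand slack.
\item $V(B',N')=\max\{r\cdot x: x\ge0,\ a(x)\le B',\ m(x)\le N'\}$.
\item The fluid LP has value $R=V(b,\lambda)$, feasible region $D$ and optimal face $F$. We put $g(x)=R-r\cdot x$.
\item A pair $(u,\mu)\ge0$ is \emph{dual feasible} if $c_{ij}:=u_i+\mu\cdot a_j-r_{ij}\ge0$ for all arms. The dual of the fluid LP minimizes $u\cdot\lambda+\mu\cdot b$ over such pairs.
\end{itemize}

\subsection{Optimal policy, regret and gap}
The \emph{revenue} of a run is the sum of the mean rewards of the arms used. Its expectation under a policy $\pi$ is $\TR^\pi$. Let $\OPT(t)$ be the largest expected revenue of a non-anticipating policy that knows $r$ and has $t$ periods and capacity $tb$. Dynamic programming gives an optimal policy that ignores observed rewards. The regret of $\pi$ is
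\[
\Reg=\OPT(T)-\TR^\pi .
\]

\begin{definition}
For $\Delta\in(0,1]$, an instance \emph{has gap at least $\Delta$} if $g(v)\ge\Delta$ at every extreme point $v$ of $D$ outside $F$.
\end{definition}

The next condition is imposed only where we say so.

\begin{assumption}[\citealp{Xu}]\label{ass}
The fluid LP has exactly one optimal dual solution $(u^*,\mu^*)$, and $\mu^*_k>0$ for all $k$.
\end{assumption}

\section{Policies and Benchmark}\label{sec:policy}

\subsection{Summary of main ideas}
Both algorithms first identify $F$, spending capacity at rate at most $b$. Algorithm \textsc{Commit} then follows one point of $F$ until about $\sqrt T/\Delta$ periods remain, and learns afresh on the LP for the remaining capacity. Without further conditions there may be no point of $F$ that is safe to follow. Algorithm \textsc{Plug} therefore estimates $g$ to a small \emph{relative} error and runs the dynamic program for the estimated rewards.

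\subsection{Online Algorithms}
\paragraph{Routine $\textsc{Elim}(\varepsilon)$, for $0<\varepsilon\le1$.} Let $S_1$ be the set of extreme points of $D$. Round $\ell=1,2,\dots$ proceeds as follows.
\begin{enumerate}
\item Its length $n$ is $\lceil16dL4^\ell/\varepsilon^2\rceil$, or the number of remaining periods if that is smaller.
\item Let $\bar x$ maximize $\sum_e\ln x_e$ over the convex hull of $S_\ell$. The sum is over the arms $e$ used by some point of $S_\ell$.
\item Give a type-$i$ customer product $j$ with probability $\bar x_{ij}/\lambda_i$. Reject instead if that arm has already been used $\lfloor n\bar x_{ij}\rfloor$ times in the round.
\item Let $\hat r_e$ be the round's sample mean, or $0$ if $n\bar x_e<16L$ or there is no sample. For $v\in S_\ell$ set $\hat g(v)=\max_{v'\in S_\ell}\hat r\cdot(v'-v)$. Form $S_{\ell+1}$ by removing the points with $\hat g(v)>3\cdot2^{-\ell}$. A removed point keeps this value of $\hat g$.
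\end{enumerate}
A round of length $n$ consumes at most $nb$. So if $t$ periods remain when the routine stops, capacity $tb$ is still available. Both algorithms discard any capacity beyond this.

\paragraph{Algorithm \textsc{Commit}.}
\begin{itemize}
\item \textbf{Stage 1.} Run $\textsc{Elim}(1)$. If $\Delta$ is not supplied, stop after the first round $\ell$ that leaves a single point $x^\circ$, and set $\hat\Delta=2^{-\ell}$. If $\Delta$ is supplied, stop after the first round with $5\cdot2^{-\ell}<\Delta$ and set $\hat\Delta=\Delta$. In that case take $x^\circ$ from Proposition~\ref{prop:king}, with the convex hull of the survivors as $F$.
\item \textbf{Stage 2.} With $t$ periods left, put $\rho=3\sqrt{ItL}$ and $H=\lceil21I\rho/\hat\Delta\rceil$. For $(t-3H)^+$ periods, give arm $(i,j)$ the quota $\lfloor(t-H)x^\circ_{ij}\rfloor$, and reject a customer only if all quotas of that type are exhausted. Then reset $b$ to the remaining capacity per remaining period, and run a new copy of $\textsc{Elim}(1)$ to the end.
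\end{itemize}

\paragraph{Algorithm \textsc{Plug}, given $\Delta$.}
\begin{itemize}
\item \textbf{Stage 1.} Run $\textsc{Elim}(\varepsilon)$ with $\varepsilon=\min\{1,(dL/(\Delta\sqrt{IT}))^{1/3}\}$. Stop after the first round with $5\cdot2^{-\ell}<\Delta$, and set $\hat g=0$ on the survivors.
\item \textbf{Stage 2.} Choose $\tilde r\in[-1,1]^d$ such that $\tilde g(x)=\max_{x'\in D}\tilde r\cdot(x'-x)$ satisfies
\begin{equation}\label{eq:fit}
|\tilde g(v)-\hat g(v)|\le\tfrac23\varepsilon\,\hat g(v)\quad\text{at every extreme point $v$ of $D$.}
\end{equation}
Run the optimal policy for rewards $\tilde r$, horizon $t$ and capacity $tb$.
\end{itemize}
If a required object does not exist, the algorithm rejects all remaining customers.

\subsection{Benchmark}
Let $\Gamma(t)=tR-\OPT(t)$, and let $N$ be the vector of arrival counts in $t$ periods. The following facts are standard.

\begin{proposition}\label{prop:bench}
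The expected arm counts of a policy with $t$ periods and capacity $tb$ lie in $tD$. Moreover, $\OPT(t)\le\E V(tb,N)$ and $0\le\Gamma(t)\le\sqrt{It}+d$.
\end{proposition}
\begin{proof}
The realized counts $y$ satisfy $a(y)\le tb$ and $m(y)\le N$. This gives everything but the last inequality. For that, fill the quotas $\lfloor tx_{ij}\rfloor$ of some $x\in F$. The expected shortfall from $tR$ is at most $d+\E\|N-t\lambda\|_1\le d+\sqrt{It}$.
\end{proof}

Since $\Gamma(T)$ may be of order $\sqrt T$, we also need to know that shortening the horizon barely increases it.

\begin{lemma}\label{lem:thin}
For $0\le n\le T$, $\Gamma(T-n)\le\Gamma(T)+3\sqrt{dn}+d$.
\end{lemma}

\section{Deviation from the fluid plan}\label{sec:dev}

In this section the instance has gap at least $\Delta$. In any representation of $x\in D$ as a mixture of extreme points, those outside $F$ have total weight at most $g(x)/\Delta$. Hence
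\begin{equation}\label{eq:split}
g(x)/\Delta\le\alpha<1\quad\Longrightarrow\quad x=(1-\alpha)x'+\alpha x''\ \text{ for some }x'\in F,\ x''\in D .
\end{equation}

\subsection{Choosing among tied optima}
Demand slack protects a plan against a shortfall of customers, and different points of $F$ may protect different types. We show that under Assumption~\ref{ass} it suffices to protect one type. For a dual feasible pair, write $h=u\cdot\lambda+\mu\cdot b-R\ge0$.

\begin{proposition}\label{prop:king}
Suppose Assumption~\ref{ass} holds and $\min_i\lambda_i\ge\Delta$. There are a type $k$ and a point $x^\circ\in F$, determined by $F$, $\lambda$ and $\Delta$, with the following property. For all $x\in F$, all $0\le\sigma\le s(x)$ and all dual feasible $(u,\mu)$,
\begin{equation}\label{eq:king}
u\cdot\sigma\le u_k\min\{s_k(x^\circ),\|\sigma\|_1\}+20Ih\|\sigma\|_1/\Delta .
\end{equation}
\end{proposition}

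\begin{proof}
Let $\bar s_i=\max_Fs_i$ and $\mathcal Z=\{i:\bar s_i>0\}$. If $\mathcal Z$ is empty, then $\sigma=0$ and any choice works. Call an arm \emph{active} if some point of $F$ uses it. Complementary slackness gives $a(x)=b$ on $F$, so
\begin{equation}\label{eq:h}
h=c\cdot x+u\cdot s(x)\qquad(x\in F).
\end{equation}
It also gives $r_{ij}=\mu^*\cdot a_j$ for active arms with $i\in\mathcal Z$. Thus $c_{ij}=u_i-u_k+c_{kj}$ whenever $i,k\in\mathcal Z$ and both $(i,j)$ and $(k,j)$ are active.

\emph{Step 1: moving slack.} Fix $x\in F$, and write $s_i,m_i$ for $s_i(x),m_i(x)$. Let $k\in\mathcal Z$, $P\subseteq\mathcal Z\setminus\{k\}$ and $\tau=\sum_{i\in P}s_i$. Suppose $\tau+s_k\le\Delta/4$, so that $m_k\ge\Delta/2$. For each $i\in P$ and each $j$, move mass $s_ix_{kj}/m_k$ from arm $(k,j)$ to arm $(i,j)$. Consumption does not change. The resulting point $y$ lies in $D$, has no slack on $P$, and satisfies $g(y)\le2\tau$.

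By \eqref{eq:split} with $\alpha=2\tau/\Delta$, some $x'\in F$ has $(1-\alpha)x'\le y$ and $(1-\alpha)s(x')\le s(y)$. Let $\chi_i\in[0,1]$ be the sum of $x_{kj}/m_k$ over those $j$ for which $(i,j)$ is active. By \eqref{eq:h},
\begin{equation}\label{eq:chi}
0\le\sum_{j:\,(i,j)\text{ active}}c_{ij}\frac{x_{kj}}{m_k}\le\chi_i(u_i-u_k)+\frac{2h}\Delta .
\end{equation}
Apply \eqref{eq:h} to $x'$, which uses only active arms:
\[
(1-\alpha)h\le c\cdot x+\sum_{i\in P}s_i\Big(\chi_i(u_i-u_k)+\frac{2h}\Delta\Big)+\sum_{i\notin P\cup\{k\}}u_is_i+u_k\min\{s_k+\tau,\bar s_k\}.
\]
Subtracting \eqref{eq:h} for $x$ gives
\begin{equation}\label{eq:move}
\sum_{i\in P}s_i\Big(u_i-\chi_i(u_i-u_k)-\frac{4h}\Delta\Big)+u_ks_k\le u_k\min\{s_k+\tau,\bar s_k\}.
\end{equation}

\emph{Step 2: choosing $k$.} We orient every pair $\{i,k\}\subseteq\mathcal Z$ so that $k\to i$ implies $u_i\le u_k+8h/\Delta$ for all dual feasible pairs. If one of the two types, say $i$, has $\bar s_i>\Delta/8$, then $u_i\le8h/\Delta$ by \eqref{eq:h}, and we put $k\to i$. Otherwise pick $x\in F$ with $s_i(x)>0$ and take $P=\{i\}$. Then \eqref{eq:move} and \eqref{eq:chi} give
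\[
(1-\chi_i)(u_i-u_k)\le4h/\Delta,\qquad\chi_i(u_k-u_i)\le2h/\Delta .
\]
Put $k\to i$ if $\chi_i\le1/2$, and $i\to k$ otherwise. This orientation uses only $F$, $\lambda$ and $\Delta$.

In a tournament, a vertex of largest out-degree reaches every other vertex in at most two steps \citep{Landau}. Let $k$ be such a vertex, and let $x^\circ$ maximize $s_k$ over $F$. Then
\begin{equation}\label{eq:top}
u_i\le u_k+16h/\Delta\qquad(i\in\mathcal Z).
\end{equation}

\emph{Step 3: the inequality.} By \eqref{eq:top}, inequality \eqref{eq:king} holds with $\|\sigma\|_1$ in place of the minimum. It remains to prove it with $\bar s_k$ there. Given $x$, let $P=\{i\ne k:s_i>0,\ u_i>20Ih/\Delta\}$. If $P$ is nonempty, then $I\ge2$ and \eqref{eq:top} gives $u_k>8h/\Delta$. By \eqref{eq:h}, $\tau+s_k\le\Delta/20+\Delta/8$, so Step~1 applies. Now \eqref{eq:move} and \eqref{eq:top} give
\[
\sum_{i\in P}s_i\,(u_i-20Ih/\Delta)+u_ks_k\le u_k\bar s_k .
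\]
This is trivially true if $P$ is empty. The left side is at least $u\cdot\sigma-20Ih\|\sigma\|_1/\Delta$.
\end{proof}

\subsection{Committing to the plan}

\begin{proposition}\label{prop:commit}
Suppose either (a) $F=\{x^\circ\}$, or (b) the hypotheses of Proposition~\ref{prop:king} hold and $x^\circ$ is the point given there. Let $N\ge0$, $\|N-t\lambda\|_1\le\rho$ and $21I\rho/\Delta\le H<t$. Then there is $z\ge0$ such that $y^\circ=(t-H)x^\circ+z$ satisfies
\[
a(y^\circ)\le tb,\qquad r\cdot y^\circ\ge V(tb,N),\qquad m(z)\le3H\lambda,\qquad\|(m(y^\circ)-N)^+\|_1\le\rho H/t .
\]
\end{proposition}

\begin{proof}
Put $\xi=N-t\lambda$, and let $y$ attain $V(tb,N)$. Trimming a fluid optimum shows that $r\cdot y\ge tR-\|\xi^-\|_1$. Reduce $y$ to a vector $y'\ge0$ with $m_i(y')=\min\{m_i(y),t\lambda_i\}$. Then $y'\in tD$ and $r\cdot y'\ge tR-\rho$. By \eqref{eq:split}, for any $G\in[\rho/\Delta,t)$,
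\[
y'=(t-G)x+Gx''\quad\text{with }x\in F,\ x''\in D.
\]
Let $z'=y-(t-G)x=Gx''+(y-y')\ge0$.

In case (a), take $G=H$ and $z=z'$, so that $y^\circ=y$. Only the bound on $m(z)$ needs proof. If type $i$ was reduced, then $y'/t$ has no type-$i$ slack, so neither has $x^\circ$. Deleting type $i$ from $x^\circ$ gives a point with $g\le\lambda_i$ that is a mixture of extreme points other than $x^\circ$. Hence $\lambda_i\ge\Delta$, and $m_i(y-y')\le\rho\le H\lambda_i$.

In case (b), take $G=H-20I\rho/\Delta$. Since $a(x)=b$, we have $a(z')\le Gb$. Also $m_i(z')$ is at most both $G\lambda_i+\xi_i^+$ and $N_i-(t-G)m_i(x)$. That is,
\[
m(z')\le G\lambda+\xi+\sigma,\qquad\sigma_i=\min\{\xi_i^-,(t-G)s_i(x)\}.
\]
Let $\zeta=\min\{(t-G)s_k(x^\circ),\rho\}$. Applying \eqref{eq:king} to $\sigma/(t-G)$ gives $u\cdot\sigma\le u_k\zeta+(H-G)h$. So for every dual feasible pair,
\[
r\cdot y\le(t-G)R+G\mu\cdot b+u\cdot(G\lambda+\xi+\sigma)\le(t-H)R+H\mu\cdot b+u\cdot\nu,
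\]
where $\nu=H\lambda+\xi+\zeta e_k$. We have $0\le\nu\le3H\lambda$ because $\rho\le H\lambda_i$ for all $i$. Let $z$ attain $V(Hb,\nu)$. Strong duality gives $r\cdot y^\circ\ge r\cdot y$. Finally, $m(y^\circ)\le N+\zeta e_k-(t-H)s(x^\circ)$. Only type $k$ can exceed $N$, and by at most $\zeta(H-G)/(t-G)\le\rho H/t$.
\end{proof}

\section{Regret of the Online Algorithms}\label{sec:regret}

\begin{theorem}\label{thm:commit}
Let the instance have gap at least $\Delta$. Suppose either (a) the fluid optimum is unique and $\Delta$ is not supplied, or (b) Assumption~\ref{ass} holds, $\min_i\lambda_i\ge\Delta$, and $\Delta$ is supplied. Then \textsc{Commit} has regret
\[
O\Big(I^{5/4}L^{3/4}\sqrt{J/\Delta}\;T^{1/4}+IJL/\Delta\Big).
\]
When $\Delta$ is not supplied, its regret is also $O(\sqrt{IJLT})$ on every instance.
\end{theorem}

\begin{theorem}\label{thm:plug}
On every instance with gap at least $\Delta$, \textsc{Plug} has regret
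\[
O\Big((I^2JLT/\Delta)^{1/3}+IJL/\Delta\Big).
\]
\end{theorem}

\subsection{Regret in learning}
The \emph{loss} of a round of length $n$ is $nR$ minus its revenue. It is nonnegative, since the round's arm counts lie in $nD$.

\begin{lemma}\label{lem:elim}
With probability at least $1-1/T$, every full round $\ell$ of $\textsc{Elim}(\varepsilon)$ has $|\hat g(v)-g(v)|\le2\varepsilon2^{-\ell}$ on $S_\ell$. The points it removes then have $g>2^{-\ell}$, and the points it keeps have $g\le5\cdot2^{-\ell}$. The expected loss of the first $\ell$ rounds is $O(dL2^\ell/\varepsilon^2)$. The expected loss of $\textsc{Elim}(1)$ over a horizon $t\le T$ is $O(\sqrt{dLt})$.
\end{lemma}

Call Stage~1 \emph{successful} if the event in Lemma~\ref{lem:elim} occurs. Failure adds $O(1)$ to the regret. Let $\TR_2$ be the expected revenue of Stage~2, given Stage~1.

\begin{proposition}\label{prop:dec}
In the settings of the gap-dependent bounds above, with $\varepsilon=1$ for \textsc{Commit},
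\[
\Reg\le O\big(dL/(\varepsilon^2\Delta)\big)+\E[\OPT(t)-\TR_2].
\]
For \textsc{Commit} on an arbitrary instance, this holds with first term $O(\sqrt{dLT}+d)$.
\end{proposition}
\begin{proof}
The regret equals $\E[\text{loss of Stage 1}]+\E[\Gamma(t)-\Gamma(T)]+\E[\OPT(t)-\TR_2]$. In the gap-dependent settings, a successful Stage~1 contains only rounds with $2^\ell\le10/\Delta$. It therefore lasts $O(dL/(\varepsilon\Delta)^2)$ periods. In every case it lasts at most $T$ periods. Apply Lemmas~\ref{lem:thin} and~\ref{lem:elim}.
\end{proof}

\subsection{Regret after learning}

\begin{proof}[Proof of Theorem~\ref{thm:commit}]
Condition on a successful Stage~1 that leaves $t\ge1$ periods. The survivors are then the extreme points of $F$, and the gap is at least $\hat\Delta$. When $\Delta$ is not supplied, this is true on every instance. We claim that
\begin{equation}\label{eq:stage2}
\OPT(t)-\TR_2=O\big(\sqrt{dL\min\{H,t\}}+d\big).
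\end{equation}
For $3H\ge t$ this follows from Lemma~\ref{lem:elim}, so let $3H<t$.

Let $N$ count the arrivals of Stage~2, and $N'$ those of its last $3H$ periods. The variable $\|N-t\lambda\|_1$ has mean at most $\sqrt{It}$, and one arrival changes it by at most $2$. By McDiarmid's inequality it exceeds $\rho$ with probability at most $e^{-2L}$. When it does not, take $y^\circ$ from Proposition~\ref{prop:commit}, applied with $\hat\Delta$.

Let $q\le y^\circ$ be the arm counts of the quota phase. If a type-$i$ customer was rejected in that phase, all type-$i$ quotas were filled, so $m_i(y^\circ-q)\le3H\lambda_i+J$. Otherwise $m_i(y^\circ-q)\le N_i'+(m_i(y^\circ)-N_i)^+$. Trimming $y^\circ-q$ to the demand $3H\lambda$ gives
\[
r\cdot q+V(tb-a(q),3H\lambda)\ge V(tb,N)-d-\|N'-3H\lambda\|_1-\rho H/t .
\]
Given the past, the last copy of \textsc{Elim} earns at least $V(tb-a(q),3H\lambda)-O(\sqrt{dLH})$ in expectation. Also $\E\|N'-3H\lambda\|_1\le\sqrt{3IH}$ and $\rho H/t\le3\sqrt{ILH}$. Taking expectations and using Proposition~\ref{prop:bench} proves \eqref{eq:stage2}.

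In cases (a) and (b) we have $\hat\Delta\ge\Delta/10$, so $H=O(I\sqrt{ITL}/\Delta)$. Proposition~\ref{prop:dec} gives the first bound. On any instance it gives $O(\sqrt{dLT}+d)$, and regret never exceeds $2T$. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
Condition on a successful Stage~1 that leaves $t\ge1$ periods. The true function $g$ satisfies \eqref{eq:fit}, so $\tilde r$ exists. With $\omega=(3+2\varepsilon)/(3-2\varepsilon)$, we have $g\le\omega\tilde g$ and $\tilde g\le\omega g$ at every extreme point. Both functions are affine, so these inequalities hold on all of $D$.

Let $tx$ and $t\tilde x$ be the expected arm counts of the optimal policies for $r$ and $\tilde r$. These policies ignore observed rewards, so their counts do not depend on which rewards are true. Optimality for $\tilde r$ means $\tilde g(\tilde x)\le\tilde g(x)$. Hence $g(\tilde x)\le\omega^2g(x)$, and
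\[
\OPT(t)-\TR_2=t\,(g(\tilde x)-g(x))\le(\omega^2-1)\Gamma(t)\le24\varepsilon(\sqrt{IT}+d).
\]
By Proposition~\ref{prop:dec}, the regret is $O(dL/(\varepsilon^2\Delta)+\varepsilon\sqrt{IT})$. Substitute the value of $\varepsilon$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

There are absolute constants $c_0,C_0>0$ such that the following theorems hold for $T\ge C_0$. All the instances have one customer type, with $\lambda=1/2$. Policies may be randomized and may know $\Delta$.

\begin{theorem}\label{thm:lb1}
Let $J\ge3$ and $C_0J/\sqrt T\le\Delta\le1/32$. Every policy has regret at least $c_0\sqrt{J/\Delta}\;T^{1/4}$ on some instance with one resource and $J$ products that has gap at least $\Delta$, has a unique fluid optimum, and satisfies Assumption~\ref{ass}.
\end{theorem}

\begin{theorem}\label{thm:lb2}
Let $(\ln T)^{12}/\sqrt T\le\Delta\le1/32$. Every policy has regret at least $c_0(T/\Delta)^{1/3}(\ln T)^{-3/2}$ on some instance with three resources and seven products that has gap at least $\Delta$ and a unique dual optimum.
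\end{theorem}

\begin{theorem}\label{thm:lb3}
Let $W\ge\sqrt T$. Suppose a policy has regret at most $W$ on all instances with one resource and two products that satisfy Assumption~\ref{ass}. Then on one such instance with gap at least $1/8$, its regret is at least $c_0T^{3/2}/W^2-1$.
\end{theorem}

Lowering $\Delta$ only enlarges the class of instances. The first two bounds therefore extend down to $\Delta=T^{-1/2}$ for fixed $J$, up to logarithmic factors.

We use the features $Y_1=e_1/\sqrt2$ and $Y_j=(e_1+e_j)/\sqrt2$ for $j\ge2$. The condition $\|U\|\le1$ then reads $r_1^2+\sum_j(r_j-r_1)^2\le1/2$, which all our instances satisfy. The noise has density $\cos^2(\pi z/2)$ on $[-1,1]$. The total number of customers is $N\sim\mathrm{Bin}(T,1/2)$.

\begin{lemma}\label{lem:couple}
Two lists of $n$ independent rewards, whose means differ by at most $\delta$ entry by entry, can be coupled to be equal with probability at least $1-2\delta\sqrt n$.
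\end{lemma}

To compare runs of a policy on two instances, we draw each product's successive rewards in advance. The runs share the arrivals, the policy's randomness, and the rewards of every product whose mean is unchanged. The coupling of the other rewards is independent of these.

\subsection{Learning how to spend a surplus}
Put
\[
\gamma=32\Delta,\qquad\delta=\tfrac1{15}\sqrt{(J-1)\gamma/\sqrt T},\qquad\eta=\delta/\gamma\le1/4 .
\]
The capacity is $B=T/2-1$. Product 1 uses one unit. Products $2,\dots,J$, the \emph{upgrades}, use $1+\gamma$ units. In instance $\theta\in\{2,\dots,J\}$, product $\theta$ has mean reward $1/2+\delta$ and all others have $1/2$.

Since $b<\lambda$, the demand constraint is slack on $D$, and the extreme points are $0$ and the points $be_j/a_j$. The unique optimum is $be_1$, and the unique dual solution is $u=0$, $\mu=1/2$. Every other extreme point has $g\ge b(\gamma/2-\delta)/(1+\gamma)\ge\Delta$.

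Let $G=B-N$ be the surplus and $\Phi=\frac12\min\{N,B\}+\eta G^+$. A policy that knows $\theta$ can nearly earn $\Phi$ by upgrading late in the horizon.

\begin{lemma}\label{lem:opt1}
Fix $\beta\in(0,1)$. If $C_0$ is large enough in terms of $\beta$, then $\OPT(T)\ge\E\Phi-4\beta\eta\sqrt T$ in every instance $\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Suppose a run makes $n$ upgrades, of which $n_\theta$ use product $\theta$. It serves at most $\min\{N,B-\gamma n\}$ customers. Hence $\Phi$ exceeds its revenue by at least
\begin{equation}\label{eq:short}
\tfrac12(\gamma n-G^+)^++\eta G^+-\delta n_\theta\ \ge\ \delta\big(\max\{n,G^+/\gamma\}-n_\theta\big)\ \ge\ 0 .
\end{equation}
Let $M=\lfloor\sqrt T/\gamma\rfloor$. Let $M_j$ count product $j$ among the first $M$ upgrades, or among all upgrades if there are fewer. When $G\ge\sqrt T$, the middle term of \eqref{eq:short} is at least $\delta(M-M_\theta)$.

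Put $k=\lfloor3M/(2(J-1))\rfloor\le3M/4$. Consider the reference instance in which all means are $1/2$. In each of its runs, at least a third of the indices $j\ge2$ have $M_j\le k$. Couple the first $k$ rewards of product $\theta$ in the reference instance and in instance $\theta$. This fails with probability at most $2\delta\sqrt k<1/6$. If it succeeds and the reference run has $M_\theta\le k$, the two runs have the same first $M$ upgrades.

So for every arrival sequence, the probability that $M_\theta\le3M/4$ in instance $\theta$ is at least $1/6$ on average over $\theta$. By the central limit theorem, $\Pr(G\ge\sqrt T)=\Omega(1)$. Thus for some $\theta$,
\[
\E\Phi-\TR^\pi=\Omega(\delta M)=\Omega(\eta\sqrt T).
\]
Apply Lemma~\ref{lem:opt1} with a small absolute $\beta$. Since $\eta\sqrt T=\frac1{15}\sqrt{(J-1)/\gamma}\;T^{1/4}$, the theorem follows.
\end{proof}

For $J=3$ and $\Delta=1/32$ the consumptions are $(1,2,2)$, so $C=2$ and $C_\mu\le1/2$. The bound \eqref{eq:xu} is then $O(\ln^3T)$, while the regret is $\Omega(T^{1/4})$. A step that fails is Lemma~1 of \citet{Xu}, by which the dual prices would be constant within distance $\Delta/(KC_\mu)$ of $b$. Here the price falls from $1/2$ to $\eta$ as soon as $b$ grows by more than $1/T$.

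\subsection{Learning which resource to save}
Put
\[
\gamma=32\Delta,\quad\epsilon=T^{-1/2},\quad w=\lfloor T/\ln T\rfloor,\quad\kappa=\sqrt{w/T},\quad\eta=(\gamma\sqrt T)^{-1/3}.
\]
For large $T$ we have $2\eta\le\kappa\le1/8$. The capacities are $B_1=B_2=T/2+1$ and $B_3=B_1+3\sqrt T$. There are two instances $\theta\in\{1,2\}$, with $\phi_\theta=1-\eta$ and $\phi_{3-\theta}=1$. Each action consumes $(1,1,1)$ minus its \emph{saving}, and has mean reward $1/2$ minus one eighth of its \emph{cost}:
\begin{center}\small
\begin{tabular}{lcccccccc}
\toprule
Action&1&2&3&4&5&6&7&reject\\
\midrule
Saving of resource 1&$\epsilon$&0&$\gamma$&0&$\gamma$&0&0&1\\
Saving of resource 2&0&$\epsilon$&0&$\gamma$&0&$\gamma$&0&1\\
Saving of resource 3&0&0&0&0&$\kappa\gamma$&$\kappa\gamma$&1&1\\
Cost&0&0&$\gamma\phi_1$&$\gamma\phi_2$&$\gamma$&$\gamma$&1&4\\
\bottomrule
\end{tabular}
\end{center}
All capacity constraints are slack on $D$. So $D$ is a simplex, and the dual optimum is unique with $\mu=0$. Products 1 and 2 are tied. The other extreme points have $g\ge\gamma(1-\eta)/16\ge\Delta$.

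Products 1 and 2 build up free savings slowly. If a shortage is coming, these savings should go to resource $3-\theta$, which is dearer to save by other means. Only products 3 and 4 reveal $\theta$, and using them is wasteful if resource 3 also runs short.

To make this precise, let $Z=N-B_1$. A run is feasible exactly when its total saving is at least $(Z,Z,Z-3\sqrt T)$, and its revenue is $N/2-\text{cost}/8$. Let $n_j$ count the uses of product $j$. The free savings are $y=\epsilon(n_1,n_2)\in[0,\sqrt T]^2$. Let $\psi(Z,y)$ be the least cost of obtaining the remaining savings from fractional amounts of products $3,\dots,7$. By LP duality,
\[
\psi(Z,y)=\max\big\{p\cdot(Z-y_1,Z-y_2,Z-3\sqrt T):\ p\ge0,\ p_3\le1,\ p_k\le\min\{\phi_k,1-\kappa p_3\}\ (k=1,2)\big\}.
\]
For $Z\ge\sqrt T$ we may take $p_k=\min\{\phi_k,1-\kappa p_3\}$, and then $p_\theta\le p_{3-\theta}$. Two ranges of $Z$ matter.
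\begin{itemize}
\item Demand is \emph{moderate} if $\sqrt T\le Z\le3\sqrt T$. Then $p=(\phi_1,\phi_2,0)$ is optimal.
\item Demand is \emph{high} if $Z\ge(3+8\kappa)\sqrt T$. The slope of the objective in $p_3$ is then at least $(1-2\kappa)Z-3\sqrt T\ge0$, so $p=(1-\kappa,1-\kappa,1)$ is optimal.
\end{itemize}
Every action other than products 1 and 2 costs at least the value of its saving at prices $p$. Under high demand, products 3 and 4 cost at least $\kappa\gamma/2$ more than that. So every feasible run has
\begin{equation}\label{eq:cost}
\text{cost}\ge\psi(Z,y)+\tfrac12\kappa\gamma\,(n_3+n_4)\,\one\{\text{high demand}\}.
\end{equation}
Conversely, a policy that knows $\theta$ can nearly attain $\psi$ for any online choice of free savings.

\begin{lemma}\label{lem:opt2}
Suppose a randomized non-anticipating rule gives each customer label 1, label 2 or no label. Let $y'$ be $\epsilon$ times the final label counts. Some feasible policy that knows $\theta$ has expected cost at most $\E\psi(Z,y')+O((T\ln T)^{1/4}/\sqrt\gamma)$.
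\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Let $Z_t$ be the conditional mean of $Z$ given the arrivals up to period $t$. Put $t_0=T-2w$ and $t_1=T-w$, and call $(t_0,t_1]$ the \emph{window}.

\emph{Step 1: a competitor for $\pi$.} Knowing $\theta$, simulate $\pi$ on the real arrivals with synthetic rewards. Label a customer 1 or 2 when the simulation uses that product. There is one exception: if $Z_{t_0}\ge2\sqrt T$, give label $3-\theta$ to every customer in the window. The simulated run has the same law as a real run of $\pi$, so we identify the two.

Let $M$ count the customers in the window to whom $\pi$ does not give product $3-\theta$. If $Z_{t_0}<2\sqrt T$, then $y'=y$. Otherwise $y'_{3-\theta}=y_{3-\theta}+\epsilon M$ and $y'_\theta\ge y_\theta-\epsilon M$. In that case, prices $p$ that are optimal for $(Z,y')$ give
\begin{equation}\label{eq:tilt}
\psi(Z,y)-\psi(Z,y')\ge\epsilon M(p_{3-\theta}-p_\theta).
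\end{equation}
The right side is nonnegative when $Z\ge\sqrt T$, equals $\eta\epsilon M$ under moderate demand, and is always at least $-\sqrt T$. By Hoeffding's inequality, $\Pr(Z_{t_0}\ge2\sqrt T,\ Z<\sqrt T)\le e^{-T/w}\le1/T$.

\emph{Step 2: both demand levels remain possible.} Let
\[
\mathcal G=\{|Z_{t_0}-3\sqrt T|\le\sqrt w,\ \ |Z_{t_1}-Z_{t_0}|\le\sqrt w\}.
\]
The Berry--Esseen theorem and independence give $\Pr(\mathcal G)=\Omega(\kappa)$. On $\mathcal G$ we have $Z_{t_0}\ge2\sqrt T$, and the window contains at least $w/4$ customers. Moreover, on $\mathcal G$ demand is moderate if $Z-Z_{t_1}\in[-3\sqrt w,-2\sqrt w]$, and high if $Z-Z_{t_1}\ge10\sqrt w$. Each of these two events is independent of the run up to $t_1$ and has probability at least an absolute constant $c_1>0$.

Let $n$ count the uses of products 3 and 4 up to $t_1$. By \eqref{eq:cost}, \eqref{eq:tilt} and Lemma~\ref{lem:opt2},
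\begin{equation}\label{eq:two}
8\,\Reg_\theta\ge c_1\E_\theta\Big[\one_{\mathcal G}\big(\eta\epsilon M+\tfrac12\kappa\gamma n\big)\Big]-O\big((T\ln T)^{1/4}/\sqrt\gamma\big).
\end{equation}

\emph{Step 3: testing.} The instances differ only in the means of products 3 and 4, by $\gamma\eta/8$. Couple the first $n^*=\lfloor2/(\gamma\eta)^2\rfloor$ rewards of both products. By Lemma~\ref{lem:couple} this succeeds with probability at least $1/2$. On success, either $n>n^*$ in both runs, or the runs agree through $t_1$. In the latter case each customer in the window counts toward $M$ in at least one run. Hence the two expectations in \eqref{eq:two} add up to at least
\[
\tfrac12\Pr(\mathcal G)\min\Big\{\frac{\eta\epsilon w}4,\ \frac{2\kappa}{\gamma\eta^2}\Big\}
=\tfrac12\Pr(\mathcal G)\min\Big\{\frac{\kappa^2}4,\,2\kappa\Big\}\Big(\frac T\gamma\Big)^{1/3}
=\Omega\Big(\frac{(T/\gamma)^{1/3}}{(\ln T)^{3/2}}\Big).
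\]
Since $\gamma\sqrt T\ge(\ln T)^{12}$, the error term in \eqref{eq:two} is $O((T/\gamma)^{1/3}(\ln T)^{-7/4})$, which is of lower order.
\end{proof}

\subsection{The cost of testing a tie}

\begin{proof}[Proof of Theorem~\ref{thm:lb3}]
Let $\epsilon=T^{-1/2}$, $B=T/2-1$, $a_1=1$ and $a_2=1+\epsilon$. Instance 0 has $r_j=a_j/2$. Instance 1 raises $r_1$ by some $\delta\in[\epsilon,1/8]$. Both satisfy Assumption~\ref{ass}, with $u=0$ and $\mu=r_1$. In instance 0 the only suboptimal extreme point is $0$, where $g=b/2\ge1/8$.

The event $\mathcal G=\{T/4\le N\le B-\sqrt T\}$ has probability $p=\Omega(1)$, and $a_2N\le B$ on it. Let $n_1$ count the uses of product 1. In instance 0, a run earns at most $\frac12\min\{B,a_2N-\epsilon n_1\}$, while always offering product 2 earns at least $\frac12\min\{B,a_2N\}-1$. In instance 1, always offering product 1 is optimal on every path. Therefore
\[
\Reg_0\ge\tfrac\epsilon2\,\E_0[n_1\one_{\mathcal G}]-1,\qquad\Reg_1\ge\tfrac\delta2\,\E_1[(N-n_1)\one_{\mathcal G}].
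\]
Take $\delta=128W/(pT)\ge\epsilon$. If $\delta>1/8$, the claimed bound is negative for large $T$, and there is nothing to prove. Otherwise let $k=\lfloor1/(64\delta^2)\rfloor\le T/64$. If $\Pr_1(n_1\le k\mid\mathcal G)\ge1/4$, then $\Reg_1\ge p\delta T/64=2W$, contrary to the hypothesis. Coupling the first $k$ rewards of product 1 fails with probability at most $1/4$, so $\Pr_0(n_1>k\mid\mathcal G)\ge1/2$. Thus $\Reg_0\ge p\epsilon/(256\delta^2)-1$, as required.
\end{proof}

\section{Concluding Remarks}\label{sec:con}

The extreme-point gap controls the cost of finding the fluid plan. It also confines the effect of demand fluctuations to about $\sqrt T/\Delta$ decisions, but it does not make those decisions easy to learn. Since \textsc{Commit} resets the capacity rate only once, more frequent re-solving cannot improve the minimax rate in the settings of Theorem~\ref{thm:commit}. Of the two parts of Assumption~\ref{ass}, positivity of the prices is the one that matters. It is all that Proposition~\ref{prop:king} uses, while the instances of Theorem~\ref{thm:lb2} have a unique dual solution.

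Several questions remain. Theorems~\ref{thm:commit} and~\ref{thm:lb1} also match in $J$, but we have not optimized the logarithms or the dependence on $I$. Under Assumption~\ref{ass} with rarer types, Theorem~\ref{thm:commit} applies with $\min\{\Delta,\min_i\lambda_i\}$ in place of $\Delta$, and we do not know whether this dependence is necessary. Finally, both algorithms enumerate extreme points, and \textsc{Plug} solves a dynamic program. We leave open whether efficient policies attain the same rates.

\begin{thebibliography}{99}\small
\bibitem[Agrawal and Devanur(2016)]{AD} Agrawal, S. and N.~R. Devanur (2016). Linear contextual bandits with knapsacks. \emph{NeurIPS}.
\bibitem[Auer et al.(2002)]{ACFS} Auer, P., N. Cesa-Bianchi, Y. Freund, and R.~E. Schapire (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32(1).
\bibitem[Badanidiyuru et al.(2018)]{BKS} Badanidiyuru, A., R. Kleinberg, and A. Slivkins (2018). Bandits with knapsacks. \emph{Journal of the ACM} 65(3).
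\bibitem[Badanidiyuru et al.(2014)]{BLS} Badanidiyuru, A., J. Langford, and A. Slivkins (2014). Resourceful contextual bandits. \emph{COLT}.
\bibitem[Bart\'ok et al.(2014)]{Bartok} Bart\'ok, G., D.~P. Foster, D. P\'al, A. Rakhlin, and C. Szepesv\'ari (2014). Partial monitoring: Classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research} 39(4).
\bibitem[Ben Yahmed(2026)]{BY} Ben Yahmed, A. (2026). Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010.
\bibitem[Bumpensanti and Wang(2020)]{BW} Bumpensanti, P. and H. Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. \emph{Management Science} 66(7).
\bibitem[Chen et al.(2024)]{Chen} Chen, Z., R. Ai, M. Yang, Y. Pan, C. Wang, and X. Deng (2024). Contextual decision-making with knapsacks beyond the worst case. \emph{NeurIPS}.
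\bibitem[Flajolet and Jaillet(2015)]{FJ} Flajolet, A. and P. Jaillet (2015). Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.
\bibitem[Jasin and Kumar(2012)]{JK} Jasin, S. and S. Kumar (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. \emph{Mathematics of Operations Research} 37(2).
\bibitem[Landau(1953)]{Landau} Landau, H.~G. (1953). On dominance relations and the structure of animal societies: III. \emph{Bulletin of Mathematical Biophysics} 15.
\bibitem[Lattimore and Szepesv\'ari(2020)]{LS} Lattimore, T. and C. Szepesv\'ari (2020). \emph{Bandit Algorithms}. Cambridge University Press.
\bibitem[Li and Zhang(2026)]{LZ} Li, M. and J. Zhang (2026). A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.
\bibitem[Li et al.(2021)]{LSY} Li, X., C. Sun, and Y. Ye (2021). The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks. \emph{ICML}.
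\bibitem[Reiman and Wang(2008)]{RW} Reiman, M.~I. and Q. Wang (2008). An asymptotically optimal policy for a quantity-based network revenue management problem. \emph{Mathematics of Operations Research} 33(2).
\bibitem[Sankararaman and Slivkins(2021)]{SS} Sankararaman, K.~A. and A. Slivkins (2021). Bandits with knapsacks beyond the worst case. \emph{NeurIPS}.
\bibitem[Vera and Banerjee(2021)]{VB} Vera, A. and S. Banerjee (2021). The Bayesian prophet: A low-regret framework for online decision making. \emph{Management Science} 67(3).
\bibitem[Vera et al.(2021)]{VBG} Vera, A., S. Banerjee, and I. Gurvich (2021). Online allocation and pricing: Constant regret via Bellman inequalities. \emph{Operations Research} 69(3).
\bibitem[Wu et al.(2015)]{Wu} Wu, H., R. Srikant, X. Liu, and C. Jiang (2015). Algorithms with logarithmic or sublinear regret for constrained contextual bandits. \emph{NeurIPS}.
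\bibitem[Xu(2026)]{Xu} Xu, Z. (2026). Reoptimization algorithms for contextual bandits with knapsack constraints. arXiv:2608.11383.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Put $p=n/T$. We build a policy for $T-n$ periods by simulating the optimal $T$-period policy. Mark each simulated period independently with probability $1-p$. A marked period takes the arrival of the next real period, while real periods remain. All other periods take synthetic arrivals. The simulated run is then independent of the marks.

Let $A_e(\tau)$ count the simulated uses of arm $e$ up to time $\tau$, and let $A_e'(\tau)$ count the marked ones. Carry out a marked assignment unless it would push the real count of $e$ above $(1-p)A_e(\tau)$. Real consumption is then at most $(T-n)b$.

The marked assignments have expected revenue $(1-p)\OPT(T)$. Looking at the last skipped assignment shows that arm $e$ is skipped at most $1+\max_\tau|A_e'(\tau)-(1-p)A_e(\tau)|$ times. By Doob's inequality this has mean at most $1+2\sqrt{p\,\E A_e(T)}$. The sum over arms is at most $d+2\sqrt{dn}$. The expected number of marked periods beyond the first $T-n$ is at most $\sqrt n$. Hence
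\[
\OPT(T-n)\ge(1-p)\OPT(T)-3\sqrt{dn}-d,
\]
which gives $\Gamma(T-n)\le(1-p)\Gamma(T)+3\sqrt{dn}+d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Given the past, a round uses arm $e$ exactly $\min\{\mathrm{Bin}(n,\bar x_e),\lfloor n\bar x_e\rfloor\}$ times, independently of the round's noise. If $n\bar x_e\ge16L$, the Chernoff bound makes this count at least $n\bar x_e/2$ except with probability $e^{-2L}$. Hoeffding's inequality then gives
\[
|\hat r_e-r_e|\le4\sqrt{L/(n\bar x_e)},
\]
except with a further probability $2e^{-4L}$. If $n\bar x_e<16L$, this bound is trivial. Over all arms and rounds, the failure probability is at most $3dTe^{-2L}\le1/T$.

The optimality condition for $\bar x$ is $\sum_ev_e/\bar x_e\le d$ for $v\in S_\ell$. Also $\sum_ev_e\le1$. In a full round, the Cauchy--Schwarz inequality therefore gives $|(\hat r-r)\cdot v|\le4\sqrt{dL/n}\le\varepsilon2^{-\ell}$. By induction no optimal extreme point is removed, and the claims about $\hat g$ and $g$ follow.

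Given the past, the expected loss of a round is at most
\[
ng(\bar x)+\sum_e\big(\sqrt{n\bar x_e}+1\big)\le ng(\bar x)+\sqrt{dn}+d .
\]
If earlier estimates were accurate, then $g(\bar x)\le10\cdot2^{-\ell}$, and this is $O(dL2^\ell/\varepsilon^2)$. Inaccurate estimates add $O(1)$ in total. Summing over rounds proves the first loss bound.

For the second, suppose the horizon ends in round $\ell$. If $\ell\ge2$, then $16dL4^{\ell-1}\le t$, so $dL2^\ell=O(\sqrt{dLt})$. If $\ell=1$, then $t=O(dL)$, and the loss is at most $2t=O(\sqrt{dLt})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Let $f$ be the noise density. The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. A shift by $\delta$ thus has squared Hellinger distance $\int(\sqrt{f(z)}-\sqrt{f(z-\delta)})^2dz\le\pi^2\delta^2/4$. This quantity is subadditive over independent coordinates, and its square root bounds the total variation distance. Take a maximal coupling.
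\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt1}]
Put $H=\lceil4\sqrt T/(\beta\gamma)\rceil$. Since $\gamma\sqrt T\ge C_0$, we may assume $H\le\beta^2T$. Let $\tilde G$ be the conditional mean of $G$ after period $T-H$, and let $X=G-\tilde G$. The last $H$ periods bring $H/2-X$ customers, and $\E X^2=H/4$. Set
\[
z=\Big\lfloor\gamma^{-1}\min\big\{(\tilde G-\beta\sqrt T)^+,\ \sqrt T/\beta\big\}\Big\rfloor\le H/4 .
\]
Give product $\theta$ to the first $z$ customers of the last $H$ periods, and product 1 to all others while capacity permits. If $z>0$, the capacity left after period $T-H$ is $\tilde G+H/2\ge(1+\gamma)z$, so the upgrades fit.

At least $\min\{N,B-\gamma z\}-1$ customers are served, and at least $z-(X-H/4)^+$ are upgraded. So $\Phi$ exceeds the revenue by at most
\[
\tfrac12+\tfrac12(-X-\beta\sqrt T)^++\eta\Big(|X|+\beta\sqrt T+(\tilde G-\sqrt T/\beta)^++1\Big)+\delta(X-H/4)^+ .
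\]
Use $(x-a)^+\le x^2/(4a)$ for $a>0$, together with $\E\tilde G^2\le T$. The expectation is at most $2/(\beta^2\gamma)+3\beta\eta\sqrt T$. Finally, $\gamma\eta\sqrt T=\delta\sqrt T\ge\sqrt{C_0}/15$, so the first term is at most $\beta\eta\sqrt T$ when $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt2}]
Put $H=2\lceil8\sqrt{T\ln T}/\gamma\rceil\le T$. For $T-H$ periods, while capacity permits, give each customer the product named by the label, or product 1 if there is no label. Let $\tilde Z$ be the conditional mean of $Z$ at that time, and let $\tilde y$ be $\epsilon$ times the label counts so far. If $\tilde Z>\sqrt{T\ln T}$, reject everyone afterwards. This has probability at most $T^{-2}$ and costs at most $4T$.

Otherwise $B_1+\tilde Z-H/2\le B_1$ customers have arrived, and all were served. Let the amounts $z_3,\dots,z_7$ attain $\psi(\tilde Z,\tilde y)\le3\tilde Z^+$. Each of these products costs at least $\gamma/2$, so $\sum_jz_j\le6\sqrt{T\ln T}/\gamma\le H/2-5$. Make a list of $H/2$ products with $\lceil z_j\rceil$ copies of each product $j\ge3$, padded with product 1. Serve the remaining customers from the list, and reject once it is exhausted.

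If the whole list is used, then $B_1+\tilde Z$ customers are served, with total saving at least $(\tilde Z,\tilde Z,\tilde Z-3\sqrt T)$. So the list and all its prefixes are feasible. There are $(Z-\tilde Z)^+$ rejections. All prices in the formula for $\psi$ lie in $[0,1]$, so the cost is at most
\[
\psi(\tilde Z,\tilde y)+5+4|Z-\tilde Z|\le\psi(Z,y')+5+7|Z-\tilde Z|+\epsilon H .
\]
Both $\E|Z-\tilde Z|$ and $\epsilon H$ are at most $\sqrt H=O((T\ln T)^{1/4}/\sqrt\gamma)$.
\end{proof}

\end{document}
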